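# Optimal Tolerances for Safe Online Bid Optimization with Return on Investment and Budget Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser running $N$ subcampaigns wants to learn the best bids without breaking a Return On Investment (ROI) or budget constraint on any day. Castiglioni et al. showed that this goal is incompatible with sublinear regret. They recovered sublinear regret by relaxing the constraints, with tolerances that grow linearly in $N$ and do not vanish with the horizon $T$. We determine the optimal regret for every tolerance $\varepsilon\ge 0$. With $Q$ bids per subcampaign and an unknown feasibility margin $H$, it is, up to logarithmic factors,
$$
\min\Big\{NT,\ \sqrt{KT}+\frac NH\sqrt{K\tau}+\tau\Big\},\qquad K=N^2Q,\quad \tau=\min\{T,K/\varepsilon^2\}.
$$
The upper bound is attained in polynomial time and extends to Gaussian processes. It requires a known allocation whose slack exceeds the range of a single subcampaign, and we show that this threshold cannot be lowered. Given such an allocation, a tolerance independent of $N$ suffices. For fixed $N$ and $Q$, a tolerance of $T^{-1/4}$ still gives $\widetilde O(\sqrt T)$ regret, and the exponent $1/4$ is optimal. The lower bound persists even if a small multiple of $\tau$ violations is allowed.

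## 1 Introduction

Advertisers increasingly leave their daily bids to learning algorithms. They usually ask for as much revenue as possible, subject to a cap on the daily spend and a floor on the daily ROI. Clicks and costs are unknown at the start, so the algorithm must try bids whose effect it cannot predict. A guarantee on long-run averages is of little use to an advertiser who checks the constraints every day.

Castiglioni et al. [3] formalized this problem and proved that sublinear regret and a sublinear number of violations cannot both be guaranteed. Their main positive result relaxes the ROI threshold by $\psi$ and the budget by $\phi$. The resulting algorithm, $\mathsf{GCB}_{\mathtt{safe}}(\psi,\phi)$, satisfies the relaxed constraints in all rounds with high probability and has sublinear regret against the original optimum. Its tolerances are large. If $\sigma$ is the noise level, $\beta_{opt}$ is the optimal spend, and clicks have unit value, both $\phi$ and $\psi\beta_{opt}$ are of order at least $N\sigma\sqrt{\log T}$. The authors note that the dependence on $N$ limits the method on large campaigns. Their results leave open what can be achieved between zero tolerance and these values.

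**Original Contributions.** We settle this range up to logarithmic factors. Slack is measured in units of the range of one subcampaign, and $\varepsilon$ summarizes the two tolerances in these units. We design a polynomial-time algorithm, $\mathsf{GTR}$ (Grow, Thin, Repair), which starts from a known *seed* allocation with slack above one unit. It is safe in all rounds with high probability and attains the regret displayed in the abstract (Theorem 3). This has three consequences.

- If an allocation satisfying the original constraints is known, then $\phi=2$ suffices for every $N$. If that allocation spends $\Omega(N)$ and the ROI threshold is fixed, then $\psi=O(1/N)$ suffices too.
- If the seed has two units of slack in the original constraints, then a tolerance $\varepsilon=T^{-\nu}$, with $\nu\le1/2$, gives regret $\widetilde O(T^{\max\{1/2,2\nu\}})$.
- With the same seed and no tolerance at all, the linear part of the regret is the revenue of $O(1)$ subcampaigns per day, however large $N$ is.

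We prove a lower bound that matches in $N$, $Q$, $T$, $H$ and $\varepsilon$ simultaneously (Theorem 1). It extends the impossibility result of [3] to positive tolerances and determines how many violations are needed before they help.

The seed is an assumption that [3] does not make. It is unnecessary for tolerances of the order used there (Section 6.2). For smaller tolerances it cannot be dropped: if the known allocation has less than one unit of slack, the regret can be linear even when $\varepsilon$ is a small constant times $N$ (Theorem 2).

## 2 Related Works

Most work on learning to bid under ROI and budget constraints controls cumulative quantities, e.g., Feng et al. [6] and Guo et al. [8]. Such guarantees allow large violations on single days. We follow [3] in constraining the allocation actually played on each day.

One line of research on safe bandits accepts some unsafe rounds. Chen et al. [4] and Gangrade et al. [7] analyse policies that are optimistic about both rewards and constraints, and [7] obtains polylogarithmic violation when safety is required only to a finite precision. Our candidate allocation is of this kind, as in the $\mathsf{GCB}$ algorithm of [3]. Proposition 1 is the standard analysis of that choice, and we do not claim it as new.

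A second line forbids unsafe rounds and assumes a safe starting point. Amani et al. [1] use convex action sets, and Sui et al. [13] compete with the best safely reachable point. Pacchiano et al. [10] constrain the expected cost of a randomized policy and obtain regret inversely proportional to the margin of the baseline. Zuo and Stradi [14] first learn a better baseline. For constrained MDPs with initial margin $d$ and best margin $\rho$, they obtain regret $\widetilde O(\sqrt T/\rho+1/(d\rho))$ and a matching lower bound.

We borrow two ideas from [10, 14]: mixing a candidate with a baseline, and searching optimistically for a better baseline. Their random mixtures play unsafe actions with positive probability, so they are not safe in our sense. We mix across subcampaigns instead, which introduces a rounding loss. We also search on random subsets of subcampaigns, which removes the polynomial dependence on the initial margin. This step uses the product structure of a campaign and does not conflict with the lower bound of [14].

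The closest combinatorial work is by Hou et al. [9]. They split an optimistic solution into safe subsets, and their regret contains a term for checking safety that scales with inverse squared gaps. They treat one variance constraint, under which every subset of a safe solution is safe. An ROI constraint lacks this property, since pausing a profitable subcampaign can break it.

Our basic tools are classical: a Shapley–Folkman argument [12], the greedy rule for fractional knapsack [5], and the averaging argument of Auer et al. [2].

## 3 Optimization Problem

There are $N\ge2$ subcampaigns. Subcampaign $j$ has a set $X_j$ of at most $Q$ bids. A bid $x$ yields expected revenue $w_j(x)$, the value per click times the expected number of clicks, and expected cost $c_j(x)$. We choose units so that both functions take values in $[0,1]$.

For an allocation $\mathbf x\in\prod_jX_j$, let $W(\mathbf x)=\sum_jw_j(x_j)$ and $C(\mathbf x)=\sum_jc_j(x_j)$. Given $\lambda>0$ and $\beta\ge0$, the *original problem* is
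$$
\max_{\mathbf x}\ W(\mathbf x)\quad\text{s.t.}\quad W(\mathbf x)\ge\lambda C(\mathbf x),\qquad C(\mathbf x)\le\beta. \tag{1}
$$
We assume that it is feasible, with optimal solution $\mathbf x^*$ and value $G^*$. The upper bounds use only that each function lies in a known interval of length one and that $G^*\ge0$.

Given tolerances $\psi\in[0,\lambda]$ and $\phi\ge0$, the *relaxed constraints* use $\lambda'=\lambda-\psi$ and $\beta'=\beta+\phi$. Their *slack vector* is
$$
s(\mathbf x)=\Big(\beta'-C(\mathbf x),\ \frac{W(\mathbf x)-\lambda'C(\mathbf x)}{1+\lambda'}\Big)=(\beta',0)+\sum_js_j(x_j),
$$
where $s_j=\big(-c_j,\ (w_j-\lambda'c_j)/(1+\lambda')\big)$. Each $s_j$ takes values in a known axis-parallel unit square. The *margin* $m(\mathbf x)$ is the smaller coordinate of $s(\mathbf x)$, so the relaxed constraints read $m(\mathbf x)\ge0$. An inequality between a vector and a scalar always refers to both coordinates.

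The *margin of the problem* and the *effective tolerance* are
$$
H=\min\Big\{N,\ \max_{\mathbf x}m(\mathbf x)\Big\},\qquad 
\varepsilon=\min\Big\{N,\ \phi,\ \frac{\psi G^*}{\lambda(1+\lambda')}\Big\}.
$$
For any two numbers $W$ and $C$,
$$
W\ge\lambda C\ \Longrightarrow\ W-\lambda'C\ge\psi W/\lambda. \tag{2}
$$
Hence $m(\mathbf x^*)\ge\varepsilon$ and $\varepsilon\le H$.

Problem (1) admits no multiplicative approximation in polynomial time unless $\mathsf P=\mathsf{NP}$ [3]. Additive errors of the size of one subcampaign are much easier to achieve, as the next three lemmas show. All proofs are in Appendix A.

**Lemma 1 (Rounding).** *Let $Z_1,\dots,Z_n\subset\mathbb R^2$ be finite sets of $\ell_\infty$-diameter at most $1$, and let $u\in\sum_j\operatorname{conv}Z_j$. One can find in polynomial time $d_j\in Z_j$ with $\sum_jd_j\ge u-(\frac12,\frac12)$.*

The second lemma selects some of a list of proposed bid changes. The selected changes can be made safely and carry a guaranteed share of the uncertainty.

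**Lemma 2 (Thinning).** *Let $\ell\in\mathbb R^2$, $d_1,\dots,d_n\in[-1,1]^2$, $\omega_1,\dots,\omega_n\ge0$ and $U=\sum_j\omega_j$. Suppose that $\ell\ge h\ge1$ and $\ell+\sum_jd_j\ge-U$. One can find in polynomial time a set $S$ with*
$$
\ell+\sum_{j\in S}d_j\ge\frac{h-1}2,\qquad \sum_{j\in S}\omega_j^2\ge\frac{\min\{U,h\}^2}{12n}.
$$

A *hybrid* of $\mathbf z$ and $\mathbf y$ is an allocation $\mathbf x$ with $x_j\in\{z_j,y_j\}$ for every $j$.

**Lemma 3 (Repair).** *Suppose that the revenues and costs are given, $m(\mathbf z)\ge r>0$, and $m(\mathbf y)\ge-U$ with $U\ge0$. One can find in polynomial time a hybrid $\mathbf x$ of $\mathbf z$ and $\mathbf y$ with*
$$
m(\mathbf x)\ge0,\qquad W(\mathbf x)\ge W(\mathbf y)-NU/r-1.
$$

The rounding loss in Lemma 3 is $1$, whereas reserving slack for a generic rounding would cost order $N/r$. The saving comes from the fact that both constraints favour higher revenue and lower cost. It is needed to match the lower bound.

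## 4 Online Learning Problem Formulation

In each round $t=1,\dots,T$, the learner chooses $\mathbf x_t$. For every $j$, it observes $w_j(x_{j,t})$ and $c_j(x_{j,t})$ with independent $\mathcal N(0,\sigma^2)$ noise. It knows $\lambda,\beta,\psi,\phi,\sigma$ and $T$, but not $G^*$, $H$ or $\varepsilon$. We use the two criteria of [3].

**Definition 1 (Pseudo-regret).** $R_T=TG^*-\mathbb E\sum_{t}W(\mathbf x_t)$.

**Definition 2 ($\eta$-safety).** Round $t$ is a *violation* if $m(\mathbf x_t)<0$. A policy is *$\eta$-safe* if its expected number of violations is at most $\eta$.

**Assumption 1 (Seed).** The learner is given an allocation $\mathbf z^0$ and a number $a\in(0,1]$ such that $m(\mathbf z^0)\ge1+a$.

The revenues and costs of the seed need not be known. For $K>0$, define
$$
\tau=\min\{T,K/\varepsilon^2\},\qquad 
\mathcal R(K)=\min\Big\{NT,\ \sqrt{KT}+\frac NH\sqrt{K\tau}+\tau\Big\}, \tag{3}
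$$
with $\tau=T$ when $\varepsilon=0$.

**Theorem 1 (Pseudo-regret/safety/tolerance tradeoff).** *There is a universal constant $\kappa>0$ with the following property. Let $Q\ge3$, $T\ge1$, $2\le H\le N/400$, $0\le\varepsilon\le H$, $\sigma=1$ and $K=N^2Q$. Consider the problems with effective tolerance $\varepsilon$ and a seed of margin at least $H$. On one of them, any given policy has either at least $\kappa\tau$ expected violations or pseudo-regret at least $\kappa\mathcal R(K)$.*

The three terms in (3) have different sources. The first is the cost of learning the revenues. The second is the cost of keeping slack in reserve during the $\tau$ rounds needed to certify a good allocation. The third arises because bids are discrete, so even a tiny reserve may require pausing a whole subcampaign.

The next result shows that the constant $1$ in Assumption 1 cannot be reduced.

**Theorem 2 (Seed threshold).** *Let $h_0\in[0,1)$ and $N\ge4$. There are two problems with the same thresholds, tolerances and bid sets, with $Q=3$ and $H\ge\varepsilon\ge(1-h_0)N/12$, that share an allocation $\mathbf z^0$ of margin $h_0$. Any policy that is $\eta$-safe on both has $R_T\ge(1-2\eta)(1-h_0)NT/6$ on both, even if it is given $\mathbf z^0$.*

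## 5 Proposed Methods

In every round, $\mathsf{GTR}$ computes an optimistic candidate for the original problem. It plays the candidate if the confidence bounds certify the relaxed constraints. The remaining rounds are first used to grow the seed into a baseline of margin $\Omega(H)$. After that, they are used to play safe hybrids of the baseline and the candidate.

### 5.1 Estimation Phase

Fix $\delta\in(0,1)$ and let $b=2\ln(2NQT^2/\delta)$. We treat two models.

- **(F)** The functions are fixed and arbitrary. After $n\ge1$ observations of a value, its confidence interval is the empirical mean $\pm\,\sigma\sqrt{b/n}$. Before any observation it is $[0,1]$.
- **(GP)** As in [3], the functions are independent Gaussian processes, with prior variances at most $1$. The interval is the posterior mean plus or minus $\sqrt b$ posterior standard deviations. We write $\gamma$ for the largest maximum information gain of the $2N$ processes after $T$ samples.

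In (GP) the standing assumptions are events. There, "with probability at least $1-p$" means that the probability that the assumptions hold and the conclusion fails is at most $p$.

We project all endpoints onto $[0,1]$ and round the upper revenue endpoints up to multiples of $1/\lceil\sqrt T\rceil$. This gives intervals $[\underline w_j(x),\overline w_j(x)]$ and $[\underline c_j(x),\overline c_j(x)]$ at the start of each round $t$. Let $\omega_{j,t}(x)$ be the larger of their two lengths, and let $U_t(\mathbf x)=\sum_j\omega_{j,t}(x_j)$. We omit $t$ when it is the current round.

The pessimistic quantities $\underline s_j,\underline s,\underline m$ are computed from $(\underline w,\overline c)$, and the optimistic ones $\overline s_j,\overline s$ from $(\overline w,\underline c)$. Both $\underline s_j$ and $\overline s_j$ lie in the same unit square as $s_j$, and $0\le\overline s_j-\underline s_j\le\omega_j$. Let $\mathcal E$ be the event that all intervals contain the true values in all rounds.

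**Lemma 4 (Confidence intervals).** *The event $\mathcal E$ holds with probability at least $1-\delta/T$. For every sequence of allocations and every $j$, we have $\sum_t\omega_{j,t}(x_{j,t})^2\le D$, where*
$$
D=2+2Q\big(1+4\sigma^2b(1+\ln T)\big)\ \text{ in (F)},\qquad D=2+\frac{32\,b\,\gamma}{\ln(1+\sigma^{-2})}\ \text{ in (GP)}.
$$

In all upper bounds we set $K=N^2D$. By the Cauchy–Schwarz inequality,
$$
\sum_tU_t(\mathbf x_t)^2\le N\sum_t\sum_j\omega_{j,t}(x_{j,t})^2\le K. \tag{4}
$$

### 5.2 Optimization Subroutine

The *candidate* of round $t$ is
$$
\mathbf y_t\in\arg\max\big\{\overline W(\mathbf x):\ \overline W(\mathbf x)\ge\lambda\underline C(\mathbf x),\ \underline C(\mathbf x)\le\beta\big\}. \tag{5}
$$
Because $\overline w$ lies on a grid, (5) can be solved exactly in polynomial time (Appendix B).

**Algorithm 1: $\mathsf{GTR}$, round $t$.** The round ends as soon as an allocation is played.

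1. Compute the intervals and the candidate $\mathbf y=\mathbf y_t$.
2. If $\underline m(\mathbf y)\ge0$, play $\mathbf y$.
3. If $\mathsf{Grow}$ (Algorithm 2) has not yet returned, resume it until it plays an allocation or returns.
4. Let $(\mathbf z,h)$ be the output of $\mathsf{Grow}$. If $U(\mathbf z)>(h-1)/2$, play $\mathbf z$.
5. *Thin.* Apply Lemma 2 with $\ell=\underline s(\mathbf z)$, $d_j=\underline s_j(y_j)-\underline s_j(z_j)$, $\omega_j=\omega_j(y_j)$, and $(h+1)/2$ in place of $h$. Let $\mathbf z'$ agree with $\mathbf y$ on the resulting set $S$ and with $\mathbf z$ elsewhere.
6. *Repair.* Apply Lemma 3 to $\mathbf z'$ and $\mathbf y$, with revenues $\underline w$, costs $\overline c$, $r=(h-1)/4$ and $U=U(\mathbf y)$. Play the resulting hybrid.

If some step is undefined, the algorithm plays $\mathbf z^0$. We will see that this does not happen on $\mathcal E$.

### 5.3 Growth Subroutine

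$\mathsf{Grow}$ maintains a baseline $\mathbf z$, a lower bound $h$ on its margin, and a guess $B$ of $H$. It tries to double $h$ by changing bids only in a random subset of about $Nh/B$ subcampaigns. A small margin permits little exploration per round, but it also needs only a small subset to be doubled. The two effects cancel, so each attempt takes $O(K/B^2)$ rounds whatever the value of $h$.

Let $L=\lceil8\log_2(NT/\delta)\rceil$. The subroutine is suspended after each play, and it always uses the intervals of the current round except for the stored values $\ell$ and $u_j$.

**Algorithm 2: $\mathsf{Grow}$.** Start from $(\mathbf z,h)=(\mathbf z^0,1+a)$. For $B=N,N/2,N/4,\dots$, make attempts as long as $h<B/128$, up to $L$ attempts for each $B$. Return $(\mathbf z,h)$ as soon as $h\ge B/128$. An *attempt* consists of the following steps.

- **(a)** Play $\mathbf z$ as long as $U(\mathbf z)>B/2$. Then store $u_j=\overline s_j(z_j)$ for all $j$, and the coordinatewise maximum $\ell$ of $\underline s(\mathbf z)$ and $(h,h)$.
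- **(b)** Put each subcampaign in $J$ independently with probability $p=128h/B$. Abort the attempt if $|J|>2pN$.
- **(c)** For $j\in J$, let $Z_j=\{0\}\cup\{\overline s_j(x)-u_j:x\in X_j\}$. Abort the attempt if no $u\in\sum_{j\in J}\operatorname{conv}Z_j$ satisfies $\ell+u\ge4h$. Otherwise, Lemma 1 gives $A\subseteq J$ and bids $(\xi_j)_{j\in A}$ with
$$\ell+\sum_{j\in A}\big(\overline s_j(\xi_j)-u_j\big)\ge3h.$$
- **(d)** If $\sum_{j\in A}\omega_j(\xi_j)\le h$, the attempt *succeeds* and ends: set $z_j=\xi_j$ for $j\in A$ and double $h$.
- **(e)** Otherwise, apply Lemma 2 to $\ell$, $h$, $d_j=\underline s_j(\xi_j)-u_j$ and $\omega_j=\omega_j(\xi_j)$, for $j\in A$. Play $\xi_j$ on the resulting set and $z_j$ elsewhere. Go back to (c).

## 6 Theoretical Guarantees

### 6.1 Guaranteeing Safety and Optimal Pseudo-regret: $\mathsf{GTR}$

**Lemma 5 (Growth).** *Under Assumption 1, on $\mathcal E$, $\mathsf{Grow}$ causes no violation and maintains $m(\mathbf z)\ge h$ and $1+a\le h\le N$. With probability at least $1-2\delta/T$, the event $\mathcal E$ holds, $\mathsf{Grow}$ plays in $O(LK/H^2)$ rounds, and its output, if any, satisfies $h\ge H/256$.*

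We can now state the main result.

**Theorem 3 ($\mathsf{GTR}$ safety and pseudo-regret).** *Let $\psi\in[0,\lambda]$ and $\phi\ge0$ be arbitrary, let Assumption 1 hold, and let $K=N^2D$. In both models, $\mathsf{GTR}$ has no violation with probability at least $1-\delta/T$. With probability at least $1-2\delta/T$,*
$$
\sum_{t=1}^T\big(G^*-W(\mathbf x_t)\big)_+\le\sqrt{KT}+O\Big((L+a^{-2})\frac NH\sqrt{K\tau}+\tau\Big),
$$
*where the hidden constant is universal. In particular, in model (F), $\mathsf{GTR}$ is $\delta$-safe and $R_T=O\big((L+a^{-2})\,\mathcal R(K)\big)$.*

In (F) with $\sigma=1$, the ratio $D/Q$ is polylogarithmic, and $\mathcal R(N^2D)\le(D/Q)\,\mathcal R(N^2Q)$. Also, $\mathcal R$ is nonincreasing in $H$, and $\tau\ge1$. Theorems 1 and 3 therefore give the minimax rate.

**Corollary 1 (Minimax pseudo-regret).** *Take parameters as in Theorem 1 and $\delta<\kappa$. Consider the problems with effective tolerance $\varepsilon$, margin at least $H$, and a seed of margin at least $2$. On this class, the minimax pseudo-regret of $\delta$-safe policies is $\mathcal R(N^2Q)$, up to a factor polylogarithmic in $NQT/\delta$.*

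The lower bound gives the learner a seed of margin $H$, while the upper bound uses a seed of margin $2$. A better seed thus saves at most logarithmic factors in the worst case.

**Corollary 2 (Small tolerances).** *In both models, with high probability, $\mathsf{GTR}$ has no violation and satisfies the following bounds.*

1. *Suppose that $\mathbf z^0$ is feasible for (1), $\phi=2$ and $\psi\,C(\mathbf z^0)\ge2(1+\lambda)$. Then the regret is $\sqrt{KT}+O(LNK)$.*
2. *Suppose that $m(\mathbf z^0)\ge2$, $N$ is fixed, $D$ is polylogarithmic in $T$, and $\varepsilon=T^{-\nu}$ with $0\le\nu\le1/2$. Then the regret is $\widetilde O(T^{\max\{1/2,2\nu\}})$.*
3. *Suppose that $\psi=\phi=0$, $m(\mathbf z^0)\ge2$ and $H=\Omega(N)$. Then the regret is $O(T+LN\sqrt{DT})$.*

In the first case, (2) and $G^*\ge W(\mathbf z^0)\ge\lambda C(\mathbf z^0)$ give $m(\mathbf z^0)\ge2$ and $\varepsilon=2$. All three bounds then follow by substitution in Theorem 3. By Theorem 1, the exponent in the second case and the term $T$ in the third cannot be improved in model (F).

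### 6.2 Guaranteeing Sublinear Pseudo-regret without a Seed

**Proposition 1 (Optimistic play).** *Without Assumption 1, on $\mathcal E$, the policy $\mathbf x_t=\mathbf y_t$ has regret at most $\sqrt{KT}$ and at most $\tau$ violations. If $U_t(\mathbf y_t)\le\varepsilon$ in every round, it has no violation and coincides with $\mathsf{GTR}$.*

Together with Theorems 1 and 3, this describes the tradeoff between regret and violations up to logarithmic factors. Fewer than $\kappa\tau$ violations are no better than none. With $\widetilde O(\tau)$ violations, the regret drops to the unconstrained rate.

Proposition 1 also covers the regime of [3], whose proof bounds the posterior standard deviations by the noise level $\sigma$. Under that bound, $U_t\le N\min\{1,\,2\sigma\sqrt b+T^{-1/2}\}$. For tolerances of this order, $\mathsf{GTR}$ never uses the seed.

## 7 Conclusions and Future Works

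We determined, up to logarithmic factors, how the regret of safe bid optimization depends on the tolerance and on the number of permitted violations. Tolerances that grow with the campaign are unnecessary once the advertiser knows an allocation with more than one subcampaign of slack.

Our lower bounds concern arbitrary bounded functions, and particular kernels or priors may allow smaller regret. We did not optimize the constants or the logarithmic factors, and we did not evaluate the algorithm experimentally. Seeds of margin exactly one are covered by neither Theorem 2 nor Theorem 3. It would also be useful to know whether smooth bid landscapes, on which bids can be raised gradually, allow smaller seeds.

## Appendix A: Omitted Proofs

### A.1 Proofs Omitted from Section 3

**Proof of Lemma 1.** Consider the linear program whose variables are convex weights on each $Z_j$. It maximizes the second coordinate of the weighted sum, subject to the first coordinate being $u_1$. Its value is at least $u_2$.

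The program has $n+1$ equality constraints, so an optimal vertex has at most $n+1$ positive weights. Every $Z_j$ carries at least one of them. Hence all sets carry exactly one, except possibly a single set that carries two. In that set, choose the point of larger weight. This moves each coordinate of the sum by at most $1/2$. ∎

**Proof of Lemma 2.** Let $\alpha=h/(2(h+U))$ and $\Omega=\sum_j\omega_j^2$. Then
$$
\ell+\alpha\sum_jd_j\ge(1-\alpha)h-\alpha U=h/2.
$$
Maximize $\sum_j\zeta_j\omega_j^2$ over $\zeta\in[0,1]^n$ subject to $\sum_j\zeta_jd_j=\alpha\sum_jd_j$. The value is at least $\alpha\Omega$, and an optimal vertex has at most two fractional coordinates. Round these by Lemma 1 with $Z_j=\{0,d_j\}$. The resulting set $S_1$ satisfies the first required inequality, and
$$
\sum_{j\in S_1}\omega_j^2\ge\alpha\Omega-2\max_j\omega_j^2.
$$
Let $S_2$ consist of one index maximizing $\omega_j$. It also satisfies the first inequality, since $\ell+d_j\ge h-1\ge(h-1)/2$.

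The better of $S_1$ and $S_2$ has weight at least $\alpha\Omega/3$. Since $\Omega\ge U^2/n$, this is at least
$$
\frac{hU^2}{6n(h+U)}\ge\frac{\min\{U,h\}^2}{12n}.\qquad∎
$$

**Proof of Lemma 3.** Write $P(\mathbf x)=(C(\mathbf x),W(\mathbf x))$ and $F=\{(C,W):C\le\beta',\ W\ge\lambda'C\}$. The set $F$ is convex, and it is closed under decreasing $C$ and increasing $W$.

With $\theta=U/(r+U)$, let $f=(C_f,W_f)=\theta P(\mathbf z)+(1-\theta)P(\mathbf y)$. Its slack is at least $\theta r-(1-\theta)U=0$, so $f\in F$. Moreover, $W_f\ge W(\mathbf y)-NU/r$. It suffices to find a feasible hybrid with revenue at least $W_f-1$.

Let $\mathbf x^0$ choose the cheaper of $z_j$ and $y_j$ in each subcampaign, breaking ties by higher revenue. Call $j$ an *upgrade* if the other bid has strictly higher revenue, and hence strictly higher cost. Sort the upgrades by their ratios of added revenue to added cost, $\rho_1\ge\dots\ge\rho_k>0$. Let $\mathbf x^i$ apply the first $i$ upgrades. These hybrids have the following property.

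> $(*)$ A convex combination of hybrids with revenue at least $W(\mathbf x^i)$ has cost at least $C(\mathbf x^i)$.

For $i=0$, this holds because $\mathbf x^0$ minimizes the cost. For $i\ge1$, it holds because $\mathbf x^i$ maximizes $W-\rho_iC$ over the hybrids.

If $W(\mathbf x^0)\ge W_f$, then $P(\mathbf x^0)\in F$ because $C(\mathbf x^0)\le C_f$, and we are done. Otherwise, let $i$ be the last index with $W(\mathbf x^i)\le W_f$. Each upgrade adds at most $1$ to the revenue, and $\mathbf x^k$ has the largest revenue of any hybrid. Thus $W(\mathbf x^i)\ge W_f-1$.

If $W(\mathbf z)\ge W(\mathbf x^i)$, take $\mathbf z$. If not, the segment from $P(\mathbf z)$ to $f$ lies in $F$ and contains a point with revenue $W(\mathbf x^i)$. By $(*)$, the cost of $\mathbf x^i$ is at most the cost of that point, so $P(\mathbf x^i)\in F$.

In all cases, the feasible allocation of largest revenue among $\mathbf z,\mathbf x^0,\dots,\mathbf x^k$ has the required properties. ∎

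### A.2 Proofs Omitted from Section 4

**Proof of Theorem 1.** We build one family of problems for each term of (3).

*The families.* Let $M=\lfloor N/2\rfloor\ge N/3$ and $q=Q-1\ge2$. There are $N-M$ subcampaigns with a single bid, zero cost, and total revenue $2H$. Each of the other $M$ subcampaigns has a *pause* bid, with zero revenue and cost, and $q$ active bids. One active bid is *special* and the others are *ordinary*. The special bids are drawn independently and uniformly. The seed pauses all $M$ subcampaigns.

Let $\phi=\varepsilon$ and $c_0=\frac12+2(H-\varepsilon)/M$. The remaining parameters are as follows, where each pair is (revenue, cost).

| Family | Special bid | Ordinary bid | $\lambda$ | $\psi$ | $\beta$ |
|---|---|---|---|---|---|
| I | $(\frac12+g,\,0)$ | $(\frac12,\,0)$ | $1$ | $\frac12$ | $N$ |
| II | $(\frac12,\,c_0)$ | $(\frac12,\,c_0+g)$ | $\frac{2H+M/2}{Mc_0}$ | $\lambda-1$ | $N$ |
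| III | $(1,\,\frac12)$ | $(1,\,\frac12+g)$ | $1$ | $\frac12$ | $M/2$ |

In Family I, set $g=\min\{\frac14,\sqrt{Q/T}\}$. In Families II and III, set $g=\min\{\frac14,96\sqrt{Q/\tau}\}$. Since $\varepsilon/N\le\min\{1/400,\sqrt{Q/\tau}\}$, the latter choice satisfies
$$
g\ge32\varepsilon/M. \tag{6}
$$

All values lie in $[0,1]$, and the seed has margin at least $H$. The allocation of all special bids is feasible for (1) and maximizes $W$ over all allocations. The regret of every round is therefore nonnegative.

In Families I and III, $\psi G^*/(\lambda(1+\lambda'))=G^*/3\ge M/6\ge\varepsilon$. In Family II, this quantity equals $(G^*-Mc_0)/2=\varepsilon$. So the effective tolerance is $\varepsilon$ in every family.

*Special bids are hard to find.* Let $n=\min\{T,\,1+\lfloor q/(16g^2)\rfloor\}$. Then $n=\Omega(T)$ in Family I and $n=\Omega(\tau)$ in the other two.

Fix $t\le n$, one of the $M$ subcampaigns $j$, and the special bids of the others. Let $\mathbb P_k$ be the law of the interaction up to the choice of $\mathbf x_t$ when bid $k$ is special in $j$. Let $\mathbb P_0$ be the law when all active bids of $j$ are ordinary. If $n_k$ counts the plays of bid $k$ before round $t$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)=g^2\,\mathbb E_0[n_k]/2$. By the inequalities of Pinsker and Jensen,
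$$
\frac1q\sum_{k=1}^q\mathbb P_k(x_{j,t}=k)\le\frac1q+\frac g2\sqrt{\frac{t-1}q}\le\frac58.
$$
The expected number of special bids in $\mathbf x_t$ is thus at most $5M/8$. By Markov's inequality, with probability at least $1/6$ it is below $3M/4$. We call such a round *poor*.

*Poor rounds are costly.* Suppose that a poor round has $k_0$ pause bids and $k_1$ ordinary bids, so that $k_0+k_1>M/4$. We show that it is a violation or has regret at least $\Delta$, for a value $\Delta$ depending on the family.

- In Family I, every bid that is not special loses at least $g$. We take $\Delta=Mg/4$.
- In Family II, $\lambda'=1$, and the relaxed ROI constraint reads
$$W-C=2\varepsilon+2k_0(H-\varepsilon)/M-k_1g\ge0.$$
If $k_0\le M/8$, then $k_1>M/8$, and (6) gives $2k_0H/M\ge Mg/8-2\varepsilon\ge Mg/16$. The regret is $k_0/2$, so we take $\Delta=\frac12\min\{M/8,\ M^2g/(32H)\}$.
- In Family III, $k_0=0$ implies $C>M/2+Mg/4\ge\beta+\phi$ by (6). A round that is not a violation has $k_0\ge1$, so we take $\Delta=1$.

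*Conclusion.* On average over a family, the expected number of violations plus $R_T/\Delta$ is at least $n/6$. Some problem in the family therefore has at least $n/12=\Omega(\tau)$ expected violations or $R_T\ge n\Delta/12$. Up to universal constants, $n\Delta$ is at least
$$
\min\{NT,\sqrt{KT}\},\qquad\min\Big\{N\tau,\frac NH\sqrt{K\tau}\Big\},\qquad\tau
$$
in the three families, respectively.

In the second expression, $N\tau$ may be replaced by $NT$. Indeed, if $\tau<T$, then $\tau=K/\varepsilon^2\ge K/H^2$, and the second argument of the minimum is already the smaller one. After this replacement, the largest of the three expressions is at least $\mathcal R(K)/3$. We choose the corresponding family. ∎

**Proof of Theorem 2.** Let $M=\lfloor N/2\rfloor$ and $\rho=(1-h_0)/2$. Take $N-M$ subcampaigns with a single bid, zero revenue, and total cost $M(1-\rho)-2h_0$, which lies in $[0,M]$.

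The other $M$ subcampaigns have bids $0,1,2$. Bid $0$ has revenue $1-\rho$ and cost $0$, and $\mathbf z^0$ uses it everywhere. In problem $i\in\{1,2\}$, bid $i$ is *good*, with revenue $1$ and cost $0$. Bid $3-i$ is *bad*, with revenue $0$ and cost $1$. Set $\lambda=1/(1-\rho)$, $\psi=\lambda-1$ and $\beta=\phi=N$.

Then $m(\mathbf z^0)=h_0$. The allocation of all good bids is feasible for (1), so $G^*=M$ and $\varepsilon=\rho M/2\ge(1-h_0)N/12$.

Relative to bid $0$, a good bid raises the ROI slack by $\rho/2$, and a bad bid lowers it by $1-\rho/2$. Let $\mathbf x\ne\mathbf z^0$. In one of the two problems, $\mathbf x$ has at least one bad bid and at least as many bad bids as good ones. In that problem, $m(\mathbf x)\le h_0-(1-\rho)<0$.

Up to and including the choice of the first allocation different from $\mathbf z^0$, the interaction has the same law in both problems. A policy that is $\eta$-safe on both therefore leaves $\mathbf z^0$ with probability at most $2\eta$. Each play of $\mathbf z^0$ loses $\rho M\ge(1-h_0)N/6$, and no round has negative regret. ∎

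### A.3 Proofs Omitted from Section 5

**Proof of Lemma 4.** A standard Gaussian exceeds $\sqrt b$ in absolute value with probability at most $e^{-b/2}$. We apply this to each function, bid and sample size in (F). In (GP), we apply it to each function, bid and round, conditionally on the history. In both cases the total failure probability is at most $2NQTe^{-b/2}=\delta/T$. Projection and upward rounding preserve coverage.

We first bound the squared widths before rounding. In (F), each bid contributes at most $1+\sum_{n\le T}4\sigma^2b/n$.

In (GP), let $\varsigma_t$ be the posterior standard deviation of one process at the bid played in round $t$. By Lemma 5.3 of [11], the information gain of the played sequence equals $\frac12\sum_t\ln(1+\sigma^{-2}\varsigma_t^2)$, so this sum is at most $\gamma$. Since $\varsigma_t^2\le1$, concavity gives $\varsigma_t^2\ln(1+\sigma^{-2})\le\ln(1+\sigma^{-2}\varsigma_t^2)$. The squared width is at most $4b\varsigma_t^2$. The two processes of a subcampaign thus contribute at most $16b\gamma/\ln(1+\sigma^{-2})$ together.

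Rounding adds at most $T^{-1/2}$ to each width. This at most doubles the sums above and adds $2$. ∎

### A.4 Proofs Omitted from Section 6

We need two more lemmas.

**Lemma 6 (Candidate).** *On $\mathcal E$, the candidate exists and satisfies $\underline W(\mathbf y_t)\ge G^*-U_t(\mathbf y_t)$ and $\underline m(\mathbf y_t)\ge\varepsilon-U_t(\mathbf y_t)$.*

**Proof.** The allocation $\mathbf x^*$ is feasible in (5), so $\overline W(\mathbf y_t)\ge G^*$. The constraints of (5), together with (2), then give $\overline s(\mathbf y_t)\ge\varepsilon$. Passing from optimistic to pessimistic values loses at most $U_t(\mathbf y_t)$. ∎

The next lemma says that a random $p$-fraction of the subcampaigns offers a proportional share of the margin. Direct concentration is not enough, because the sum of the sampled vectors can fluctuate by $\sqrt{pN}$, which may far exceed its mean. We therefore reweight the sample and argue in the dual.

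**Lemma 7 (Sampling).** *Let $\ell\ge0$ and $d_1,\dots,d_N\in[-1,1]^2$ satisfy $\ell+\sum_jd_j\ge\Lambda>0$. Let $J$ contain each index independently with probability $p$. With probability at least $1-16/(p\Lambda)$, there is $\zeta\in[0,1]^J$ with $\ell+\sum_{j\in J}\zeta_jd_j\ge p\Lambda/4$.*

**Proof.** For $\theta\in[0,1]$, let $e_\theta=(\theta,1-\theta)$, $f_0(\theta)=\langle e_\theta,\ell\rangle$ and $f_j(\theta)=\langle e_\theta,d_j\rangle_+$. By the minimax theorem,
$$
\max_{\zeta\in[0,1]^J}\ \min_{\theta\in[0,1]}\Big\langle e_\theta,\ \ell+\sum_{j\in J}\zeta_jd_j\Big\rangle=\min_{\theta\in[0,1]}\sum_{j\in J\cup\{0\}}f_j(\theta). \tag{7}
$$
Each of $f_0,\dots,f_N$ is continuous, nonnegative and monotone. Let $F^\uparrow$ be the sum of the nondecreasing ones, and $F^\downarrow$ the sum of the others. Since $F^\uparrow+F^\downarrow\ge\Lambda$, the sets $\{F^\uparrow\ge\Lambda/2\}$ and $\{F^\downarrow\ge\Lambda/2\}$ cover $[0,1]$.

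If the first set is nonempty, it is an interval $[\theta_1,1]$. Let $Y$ be the sum of $f_j(\theta_1)$ over the nondecreasing functions with $j\in J\cup\{0\}$. Its mean $\mu$ is at least $p\Lambda/2$. Its variance is at most $\mu$, because its random terms are independent and lie in $[0,1]$. By Chebyshev's inequality, $Y\ge\mu/2\ge p\Lambda/4$, except with probability at most $4/\mu\le8/(p\Lambda)$. By monotonicity, the sum in (7) is then at least $p\Lambda/4$ on all of $[\theta_1,1]$.

The second set is handled in the same way at its right endpoint. A union bound gives the claim. ∎

**Proof of Lemma 5.**

*Safety.* Initially $h=1+a\le N$, and $h$ is doubled only when $h<N/128$. Hence $1+a\le h\le N$ throughout.

Work on $\mathcal E$, and suppose that $m(\mathbf z)\ge h$ at the start of an attempt. Step (a) is then safe, $\ell\le s(\mathbf z)$, and $u_j\ge s_j(z_j)$. If $\mathbf x$ agrees with $\mathbf z$ outside a set $S$, it follows that
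$$
s(\mathbf x)\ge\ell+\sum_{j\in S}\big(\underline s_j(x_j)-u_j\big). \tag{8}
$$
Let $U=\sum_{j\in A}\omega_j(\xi_j)$. Step (c) gives $\ell+\sum_{j\in A}(\underline s_j(\xi_j)-u_j)\ge3h-U$.

If $U\le h$, then (8) shows that the new baseline has margin at least $2h$, so the invariant is preserved. If $U>h$, the hypotheses of Lemma 2 hold in step (e). By (8), the allocation played has margin at least $(h-1)/2>0$.

*Length of an attempt.* By (4), step (a) plays at most $4K/B^2$ times. By Lemma 2, every play in step (e) satisfies
$$
\sum_{j\in J}\omega_{j,t}(x_{j,t})^2\ge\frac{h^2}{12|J|}.
$$
By Lemma 4, the left side sums to at most $|J|D$ over all rounds. The number of plays in step (e) is therefore at most
$$
\frac{12|J|^2D}{h^2}\le\frac{48p^2K}{h^2}=48\cdot128^2\,\frac K{B^2}.
$$

*Success of an attempt.* Let $B^*$ be the first guess that is at most $H$, so that $B^*>H/2$. Fix $\mathbf x^\circ$ with $m(\mathbf x^\circ)\ge H$. In an attempt with guess $B^*$, put $d_j^\circ=s_j(x_j^\circ)-u_j\in[-1,1]^2$. On $\mathcal E$, using the intervals at the end of step (a),
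$$
\ell+\sum_jd_j^\circ\ \ge\ \underline s(\mathbf z)-\overline s(\mathbf z)+s(\mathbf x^\circ)\ \ge\ B^*/2. \tag{9}
$$
Call $J$ *good* if $|J|\le2pN$ and some $\zeta\in[0,1]^J$ satisfies $\ell+\sum_{j\in J}\zeta_jd_j^\circ\ge4h$.

Condition on the true functions and on everything before the draw of $J$, and suppose that $\ell+\sum_jd_j^\circ\ge B^*/2$. Lemma 7 applies with $\Lambda=B^*/2$ and $p\Lambda=64h$, so the second requirement fails with probability at most $1/4$. By Chebyshev's inequality, the first fails with probability at most $1/(pN)\le1/128$. Thus $J$ is good with probability at least $1/2$.

On $\mathcal E$, we have $\overline s_j(x_j^\circ)-u_j\ge d_j^\circ$ in every round. An attempt with a good $J$ is therefore never aborted, and it succeeds if it ends within the horizon.

*Number of attempts.* Call each of the $L$ possible attempts with guess $B^*$ *lucky* if its set $J$ is good, or is never drawn, or if the inequality $\ell+\sum_jd_j^\circ\ge B^*/2$ fails. Each attempt is lucky with conditional probability at least $1/2$. The number of lucky attempts thus stochastically dominates a $\mathrm{Bin}(L,1/2)$ variable. By Hoeffding's inequality, it is at least $L/4\ge\log_2N$, except with probability $e^{-L/8}\le\delta/T$.

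Suppose that this event and $\mathcal E$ both hold. If $\mathsf{Grow}$ moved beyond $B^*$, it would have completed all $L$ attempts. By (9), every lucky one would have had a good $J$ and would have succeeded. This would give $h\ge N>B^*/128$, in which case $\mathsf{Grow}$ would have returned.

So only guesses $B\ge B^*$ are used. The number of plays is $O(L\sum_{B\ge B^*}K/B^2)=O(LK/H^2)$, and any output satisfies $h\ge B^*/128\ge H/256$. ∎

**Proof of Theorem 3.**

*Safety.* Work on $\mathcal E$. Step 2 is safe because $m\ge\underline m$. Steps 3 and 4 are safe by Lemma 5.

If step 5 is reached, then $\underline s(\mathbf z)\ge h-U(\mathbf z)\ge(h+1)/2$. Also, $\underline s(\mathbf y)\ge-U(\mathbf y)$ by Lemma 6. So Lemma 2 applies and gives $\underline m(\mathbf z')\ge(h-1)/4>0$. Lemma 3 then applies and gives $\underline m(\mathbf x_t)\ge0$. Hence there is no violation on $\mathcal E$.

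For the regret, work on the event of Lemma 5. We split the rounds according to the step in which the allocation is played.

*Step 2.* By Lemma 6, the regret of such a round is at most $U_t(\mathbf x_t)$. By (4), these rounds contribute at most $\sqrt{KT}$.

*Steps 3 and 4.* Since $h\ge1+a$, we have $h-1\ge ah/2$. A play in step 4 thus has $U_t(\mathbf x_t)>ah/4$, and (4) allows at most $16K/(ah)^2$ such plays. By Lemma 5, the two steps together take $O((L+a^{-2})\min\{T,K/H^2\})$ rounds.

Because $\varepsilon\le H$, the quantity $\min\{T,K/H^2\}$ is at most both $\tau$ and $K/H^2$. It is therefore at most their geometric mean $\sqrt{K\tau}/H$. Each round costs at most $N$, so these rounds contribute $O\big((L+a^{-2})\frac NH\sqrt{K\tau}\big)$.

*Step 6.* Let $\mathcal T$ be the set of these rounds, and put $V_t=\min\{U_t(\mathbf y_t),h/2\}$. The allocations $\mathbf z'$ and $\mathbf y_t$ agree on $S$, so their hybrid $\mathbf x_t$ also agrees with $\mathbf y_t$ on $S$. Lemma 2 gives $N\sum_j\omega_{j,t}(x_{j,t})^2\ge V_t^2/12$. By (4),
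$$
\sum_{t\in\mathcal T}V_t^2\le12K. \tag{10}
$$
For $t\in\mathcal T$, the test in step 2 failed, so $U_t(\mathbf y_t)>\varepsilon$ by Lemma 6. Since $h\ge H/256\ge\varepsilon/256$, we get $V_t\ge\varepsilon/512$. Together with (10) and $|\mathcal T|\le T$, this gives $|\mathcal T|=O(\tau)$.

By Lemmas 3 and 6, and since $h\le N$,
$$
G^*-W(\mathbf x_t)\le U_t(\mathbf y_t)+\frac{4N\,U_t(\mathbf y_t)}{h-1}+1\le\frac{9N}{ah}\,U_t(\mathbf y_t)+1.
$$
If $U_t(\mathbf y_t)>h/2$, we use instead the trivial bound $N=2NV_t/h$. In both cases, the regret of the round is at most $9NV_t/(ah)+1$. By (10) and the Cauchy–Schwarz inequality, the rounds in $\mathcal T$ contribute at most
$$
\frac{9N}{ah}\sqrt{12K|\mathcal T|}+|\mathcal T|=O\Big(\frac N{aH}\sqrt{K\tau}+\tau\Big).
$$

Adding the three contributions proves the high-probability bound. In model (F), the expected number of violations is at most $T\cdot\delta/T=\delta$. The regret never exceeds $NT$, and the failure event adds at most $2\delta N\le2\mathcal R(K)$ to its expectation. ∎

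**Proof of Proposition 1.** By Lemma 6 and (4), the regret is at most $\sum_tU_t(\mathbf y_t)\le\sqrt{KT}$. By Lemma 6, a violation requires $U_t(\mathbf y_t)>\varepsilon$, and (4) allows at most $\tau$ such rounds. If there is no such round, the test in step 2 of Algorithm 1 always succeeds. ∎

## Appendix B: Running Time

To solve (5), process the subcampaigns in order. For each attainable partial sum of $\overline w$, keep a partial allocation with the smallest $\underline C$. This loses nothing, because for a fixed $\overline W$ both constraints favour a smaller $\underline C$. There are at most $N\lceil\sqrt T\rceil+1$ attainable sums, so the computation takes $O(N^2Q\sqrt T)$ arithmetic operations. Unlike the dynamic program of [3], it does not require the true revenues and costs to lie on a grid.

Lemmas 1 and 2 and step (c) of $\mathsf{Grow}$ solve linear programs with $O(NQ)$ variables. Lemma 3 sorts at most $N$ ratios. There are $O(L\log N)$ attempts in total, and every pass through step (c) either plays an allocation or ends an attempt. The running time of $\mathsf{GTR}$ is therefore polynomial in $N$, $Q$, $T$ and $\log(1/\delta)$.
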